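# Local Maxima of Normal and Poisson Mixture Likelihoods on a Compact Interval: An Oracle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $m$-point mixture of unit-variance normal densities, or of Poisson densities, is fitted to $n$ observations from an arbitrary mixture in the same family. The true and fitted mixing distributions are confined to a compact interval of the natural parameter. We show that every local maximum of the likelihood has squared Hellinger error at most a constant times $\min_{k\le m}(\delta_k^2+k/n)$, where $\delta_k$ is the error of the best $k$-point approximation. The constant does not depend on $m$, $n$ or the true mixture. The bound holds in expectation for the normal family and in probability for the Poisson. It also holds for the limit of a damped EM algorithm started from any $m$ distinct points. In the normal case all local maxima therefore attain the nonparametric minimax rate once $m\ge 2\log n/\log\log n$.

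*Key words and phrases.* Mixture, local maximum, oracle inequality, total positivity, curvature, EM algorithm.

## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from $f_0=f_{Q_0}$, where

$$f_Q(x)=\int f_\theta(x)\,dQ(\theta)$$

and $\{f_\theta\}$ is a one-parameter exponential family. Lindsay (1983a, b) showed that the geometry of the likelihood curve $\theta\mapsto f_\theta$ governs the support and the uniqueness of the nonparametric maximum likelihood estimator of $Q_0$.

The last section of Lindsay (1983b) turns to estimators with a fixed number $m$ of support points, the kind usually computed by the EM algorithm (Dempster, Laird and Rubin, 1977; Laird, 1978). Here concavity is lost, and one obtains only a local maximum. Lindsay observed that its support points are still double zeros of the gradient function, and used this to count them. We start from the same observation and ask how good an estimator an arbitrary local maximum is.

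For the global maximum much is known. Nearly parametric Hellinger rates go back to Ghosal and van der Vaart (2001) and Zhang (2009). Zhang and Volgushev (2026) obtain the rate $1/n$ at a fixed finite mixture on a compact parameter set. Such results rely on the fitted likelihood being at least about as large as that of the truth, and a local maximum carries no such guarantee.

For local methods, Jin et al. (2016) found bad local maxima when the weights are held fixed. Finite sample guarantees for randomly started algorithms are known for two symmetric normal components (Wu and Zhou, 2021) and for well separated components (Zhou, Xu, Fazel and Du, 2025). The closest work is the recent preprint *Global convergence of EM for univariate Gaussian mixtures with free weights* (2026). It shows that population EM, started from distinct means, recovers a finite normal mixture when enough components are fitted. The sign changes of the difference between a mixture and a fit of lower order were studied earlier by Lindsay and Roeder (1997).

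We allow any $n$, any $m$ and any $Q_0$ on a compact interval. In this generality inferior local maxima do exist (Example 4.1). We prove that all of them nevertheless obey one oracle inequality, with a constant that is free of $m$. This uniformity is what makes a sharp nonparametric rate possible. It comes from a geometric fact: after any number of points of the likelihood curve have been projected out, the remainder of the curve, suitably signed, lies within a fixed acute angle.

## 2. The main theorem

Write $f_\theta(x)=\exp(\theta x-\kappa(\theta))$ for the density with respect to $\nu$. We treat two families:

- *Normal:* $\nu=N(0,1)$ and $\kappa(\theta)=\theta^2/2$.
- *Poisson:* $\nu\{x\}=1/x!$ for $x=0,1,\dots$, and $\kappa(\theta)=e^\theta$.

All mixing distributions are supported in $\Theta=[\alpha,\beta]$, where $L=\beta-\alpha>0$. Unless otherwise stated, $C$ and $c$ are positive constants that depend only on the family and on $\Theta$. They may change from line to line. We often use that $\log f_Q$ is convex on $\mathbb R$, with slope in $\Theta$, and that $|\log f_Q(0)|\le C$.

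Let $P_n$ and $P_0$ denote sample and true expectation. The log likelihood and its gradient function are

$$\ell(Q)=P_n\log f_Q,\qquad D(\theta;Q)=P_n(f_\theta/f_Q)-1 .$$

A *local maximum of the $m$-point likelihood* is a measure $\sum_{i=1}^m\pi_i\delta_{\theta_i}$ for which $(\pi,\theta)$ locally maximizes $\ell$ on the product of the closed simplex and $\Theta^m$. The maximum need not be strict.

For finitely supported $Q$, let $\zeta(Q)$ be the list of its support points, with points interior to $\Theta$ entered twice and endpoints once. Call $Q$ a *root* if $D(\cdot\,;Q)$ vanishes on $\zeta(Q)$ with at least these multiplicities. Then

$$D(\theta;Q)=G(\theta)\prod_{t\in\zeta(Q)}|\theta-t|,\qquad\theta\in\Theta, \tag{2.1}$$

with $G$ continuous. Call the root *$k$-stable* if it has at least $k$ interior support points or if $\min_\Theta G\le0$. A $k$-stable root is $j$-stable for all $j\le k$. Section 5 shows that local maxima of the $m$-point likelihood are $m$-stable.

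Finally, put

$$H(Q)^2=\int(\sqrt{f_Q}-\sqrt{f_0})^2\,d\nu ,$$

and let $\delta_k$ be the minimum of $H$ over distributions with at most $k$ support points.

**THEOREM 2.1.** *Let $Q_0$ be any distribution on $\Theta$ and let $k,n\ge1$. Let $H_k$ be the supremum of $H(Q)$ over all $k$-stable roots $Q$.*

(a) *In the normal family, $EH_k^2\le C(\delta_k^2+k/n)$.*

(b) *In the Poisson family, for each $\epsilon>0$, we have $H_k^2\le C_\epsilon(\delta_k^2+k/n)$ with probability at least $1-\epsilon$. Here $C_\epsilon$ depends only on $\epsilon$ and $\Theta$.*

(c) *In both families, if $P_n$ is replaced by $P_0$, then $H_k\le C\delta_k$.*

**COROLLARY 2.1.** *Let $\hat Q$ be any local maximum of the $m$-point likelihood, or the limit of the algorithm (5.1) with $\lambda<1$ started from any $m$ distinct points with positive weights. In the normal family,*

$$EH(\hat Q)^2\le C\min_{k\le m}(\delta_k^2+k/n).$$

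*In particular:*

(a) *If $Q_0$ has $k$ support points, the risk is at most $Ck/n$ for every $m\ge k$, however close the points or small their masses.*

(b) *If $n\ge3$ and $m\ge2\log n/\log\log n$, the risk is at most $C\log n/(n\log\log n)$ for every $Q_0$ on $\Theta$.*

*In the Poisson family the same bounds hold in probability, as in Theorem 2.1(b).*

The corollary follows from the theorem, Section 5, and the bound $\delta_k^2\le C^k/k!$ of Lemma C. For normal mixtures the rate in (b) cannot be improved by any estimator (Polyanskiy and Wu, 2021, Theorem 20). By Lemma A, $H^2$ may be replaced throughout by the Kullback–Leibler or chi-square divergence.

The plan of the proof is the following. At a root, the likelihood equations say that $f_0-f_Q$ is orthogonal, up to sampling error, to the tangent space of the model at $f_Q$. This forces $f_Q$ to be close to $f_0$ unless the chord from $f_Q$ to the best $k$-point mixture is nearly perpendicular to that space. Sections 3 and 4 exclude this, uniformly in the number of support points, and show that $2k+1$ directions are enough. The appendix bounds the sampling error in those directions.

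## 3. Projections of the likelihood curve

Fix a distribution $Q$ on $\Theta$. We work in the complex Hilbert space with

$$\langle u,v\rangle=\int \frac{u\bar v}{f_Q}\,d\nu ,$$

whose norm is written $\|\cdot\|$ or $\|\cdot\|_Q$. Let $e_z(x)=e^{zx}$, so that $e_\theta$ is a positive multiple of $f_\theta$.

Let $a=(a_1,\dots,a_N)$, $N\ge0$, be a list of points of $\Theta$, with repetitions allowed. Let $V_a$ be the span of the functions $x^je^{tx}$ for which $t$ occurs in $a$ more than $j$ times. Let $\Pi$ be the orthogonal projection on $V_a$, and define

$$p_a(z)=\prod_{i=1}^N(z-a_i),\qquad r_z=\frac{e_z-\Pi e_z}{p_a(z)} .$$

In terms of divided differences, $V_a$ has the basis $e[a_1,\dots,a_i]$, $i\le N$, and $r_z=(I-\Pi)e[a_1,\dots,a_N,z]$. Hence $r_z$ is entire in $z$ and continuous in $(a,z)$. By linear independence of exponential monomials, $r_z\ne0$ when $|\operatorname{Im}z|<\pi$. For real $\theta$ and $\eta$ put

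$$\cos_a(\theta,\eta)=\frac{\langle r_\theta,r_\eta\rangle}{\|r_\theta\|\,\|r_\eta\|}.$$

**THEOREM 3.1.** *There is $c_0>0$, depending only on the family and on $\Theta$, such that $\cos_a(\theta,\eta)\ge c_0$ for all $Q$, all lists $a$ of any length, and all $\theta,\eta\in\Theta$.*

The proof uses three lemmas. The first is what total positivity provides.

**LEMMA 3.1.** *For real $\theta\le\eta\le t$, we have $0\le\cos_a(\theta,t)\le\cos_a(\theta,\eta)$.*

PROOF. By continuity we may take $a_1,\dots,a_N,\theta,\eta,t$ distinct. The kernel $e^{\theta x}$ is strictly totally positive. By the basic composition formula (Karlin, 1968), $\det[\langle e_{s_i},e_{t_j}\rangle]$ therefore has the sign of $\prod_{i<j}(s_j-s_i)(t_j-t_i)$.

Apply this to two lists that both begin with $a$, and take the Schur complement of the Gram matrix of $a$. Division by $p_a$ removes the signs contributed by $a$. Thus the ordered minors of the kernel $\langle r_\theta,r_\eta\rangle$ are nonnegative. The minors of order one give the first inequality. The minor with rows $(\theta,\eta)$ and columns $(\eta,t)$ gives $\cos_a(\theta,t)\le\cos_a(\theta,\eta)\cos_a(\eta,t)$, which implies the second. □

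Let $\partial g=g'$ in the normal family, and $\partial g(x)=g(x+1)-g(x)$ in the Poisson family.

**LEMMA 3.2.** *There is a constant $B$, free of $Q$, with the following property. If $\tau\in[\alpha-1,\beta+2]$ and $d\rho=e^{2\tau x}f_Q^{-1}d\nu$, then every exponential polynomial $g$ satisfies*

$$\min_{b\in\mathbb C}\int|g-b|^2d\rho\le B^2\int|\partial g|^2d\rho .$$

PROOF. In the normal family $\rho$ has Lebesgue density $e^{-W}$ with $W''\ge1$. The variance inequality of Brascamp and Lieb (1976) for such densities is the assertion with $B=1$.

In the Poisson family $\rho(x+1)\le C\rho(x)/(x+1)$, so $\rho(y+i)\le\rho(y)C^i/i!$. By the Cauchy–Schwarz inequality,

$$|g(x)-g(0)|^2\le\sum_{y<x}2^{x-y}|\partial g(y)|^2 .$$

Summing against $\rho(x)$ gives the assertion with $B^2=e^{2C}$. □

**LEMMA 3.3.** *Let $\mathcal R$ be the rectangle $\alpha-1<\operatorname{Re}z<\beta+2$, $|\operatorname{Im}z|<1$, and let $r_z'=dr_z/dz$. For $z\in\mathcal R$,*

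$$\operatorname{dist}(r_z',\mathbb Cr_z)\le B\|r_z\| . \tag{3.1}$$

PROOF. By continuity assume $z\notin a$. After multiplication by $|p_a(z)|$, the claim reads

$$\operatorname{dist}(xe_z,\;V_a+\mathbb Ce_z)\le B\|e_z-\Pi e_z\| . \tag{3.2}$$

The operator $\mathcal Lu=e_z\,\partial(e_{-z}u)$ maps $V_a$ into itself, and its kernel $\mathbb Ce_z$ meets $V_a$ only in $0$. So there is $v\in V_a$ with $\mathcal Lv=\Pi e_z$. Also $\mathcal L(xe_z)=e_z$. The function $g=x-e_{-z}v$ therefore satisfies $e_z\partial g=e_z-\Pi e_z$. Lemma 3.2 for this $g$, with $\tau=\operatorname{Re}z$, gives (3.2). □

PROOF OF THEOREM 3.1. Let $\theta\le\eta$. The Laplacian of $\log\|r_z\|$ equals $2\operatorname{dist}(r'_z,\mathbb Cr_z)^2/\|r_z\|^2$, which is at most $2B^2$ on $\mathcal R$. Since $\langle r_z,r_\theta\rangle$ is holomorphic, the function

$$U(z)=\log\frac{|\langle r_z,r_\theta\rangle|}{\|r_z\|\,\|r_\theta\|}+B^2(\operatorname{Im}z)^2$$

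is subharmonic on $\mathcal R$. It is upper semicontinuous on the closure, with $U\le B^2$ and $U(\theta)=0$. On the real segment $[\beta+1,\beta+2]$, Lemma 3.1 gives $U\le\log\cos_a(\theta,\eta)$.

Slit $\mathcal R$ along this segment. The harmonic measure of the slit, seen from any point of $\Theta$, is at least some $h>0$ that depends only on $L$. The maximum principle, in the form of the two-constants theorem (Ransford, 1995, Section 4.3), gives

$$0=U(\theta)\le B^2+h\log\cos_a(\theta,\eta).$$

We may therefore take $c_0=\exp(-B^2/h)$. □

## 4. Geometric interpretation

Suppose that all $N$ entries of $a$ equal $\theta$. Then $V_a$ is an osculating space of the curve, and (3.1) says that the $(N+1)$th Frenet coefficient of the frame generated by $e_\theta$ and its derivatives is at most $(N+1)B$. The mixture polynomials of Lindsay (1983b) record the signs of the curvature, the torsion and their higher analogues. Lemma 3.3 bounds the sizes of such quantities, in all orders at once.

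We now turn this into a statement about chords. Let $\mathcal E_N$ be the set of real functions that lie in $V_a$ for some list $a$ of length $N$. Define the linear functional

$$\mathcal D(s)=P_n(s/f_Q)-\int s\,d\nu=\langle s,f_0-f_Q\rangle+(P_n-P_0)(s/f_Q), \tag{4.1}$$

so that $\mathcal D(f_\theta)=D(\theta;Q)$.

**THEOREM 4.1.** *Let $Q$ be a $k$-stable root and let $Q'$ have at most $k$ support points. Then there is $s\in\mathcal E_{2k+1}$ such that*

$$\|s\|\le1,\qquad\mathcal D(s)\le0,\qquad\langle s,f_{Q'}-f_Q\rangle\ge c_0\|f_{Q'}-f_Q\| .$$

PROOF. Let $u=f_{Q'}-f_Q$. We may assume $u\ne0$. Call the components of $\Theta\setminus\operatorname{supp}Q$ *gaps*, and call a gap *occupied* if it contains an atom of $Q'$. Build a list $a$ in two steps:

1. For each occupied gap, enter once each of its endpoints that lies in $\operatorname{supp}Q$.
2. Enter each common atom of $Q$ and $Q'$ that has not yet been entered, with its multiplicity in $\zeta(Q)$.

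Then $a$ is a sublist of $\zeta(Q)$ of length at most $2k$. In the interior of $\Theta$, the polynomial $p_a$ changes sign exactly where an occupied gap meets an unoccupied one. Choose $\varepsilon=\pm1$ so that $\varepsilon p_a$ is positive on occupied gaps and negative on the others. A support point of $Q$ that is not in $a$ borders only unoccupied gaps and carries no mass under $Q'$. Consequently

$$d\tau=\varepsilon e^{-\kappa}p_a\,d(Q'-Q)$$

is a nonnegative measure. The vector $u^\perp=u-\Pi u$ equals $\varepsilon\int r_\eta\,d\tau(\eta)$. By Theorem 3.1, for every $t\in\Theta$,

$$\langle u^\perp,\varepsilon r_t\rangle\ge c_0\|r_t\|\int\|r_\eta\|\,d\tau(\eta)\ge c_0\|r_t\|\,\|u^\perp\| .$$

Hence

$$s=\frac1{\|u\|}\Big(\Pi u+\varepsilon\|u^\perp\|\frac{r_t}{\|r_t\|}\Big)$$

is a unit vector in $\mathcal E_{2k+1}$ with $\langle s,u\rangle\ge c_0\|u\|$.

Since $Q$ is a root, $\mathcal D$ vanishes on $V_a$, and $\mathcal D(r_t)=e^{\kappa(t)}D(t;Q)/p_a(t)$, interpreted by continuity. It remains to choose $t$ so that $\mathcal D(s)\le0$. There are three cases.

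- If $a\ne\zeta(Q)$, take a point $t$ that occurs more often in $\zeta(Q)$ than in $a$. Then $\mathcal D(r_t)=0$.
- If $a=\zeta(Q)$ and no gap is occupied, then $u^\perp=0$ and any $t$ will do.
- If $a=\zeta(Q)$ and some gap is occupied, then all gaps are occupied, because $p_a$ has no interior sign change. So there are at most $k$ gaps, and $Q$ has fewer than $k$ interior support points. By stability $G(t)\le0$ for some $t$, and then $\varepsilon\mathcal D(r_t)=e^{\kappa(t)}G(t)\le0$. □

When $Q$ has $k$ interior support points the third case cannot occur, and $s$ lies in the tangent space $V_{\zeta(Q)}$. Thus every chord of the surface of $k$-point mixtures that starts at $f_Q$ makes an angle of at most $\arccos c_0$ with this space, whatever the value of $k$.

*Example 4.1.* Inferior local maxima exist, and the constant in Theorem 2.1(c) must depend on $\Theta$. Take the normal family with $\Theta=[-2d,2d]$. Let $Q_0$ put masses $(1-\epsilon)/2$, $(1-\epsilon)/2$ and $\epsilon$ at $-d$, $0$ and $d$. Then $\delta_2^2\le2\epsilon$.

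Put $K(t_1,t_2)=\int\min_i(\theta/d-t_i)^2dQ_0(\theta)$. Up to an additive term free of $Q$, the population log likelihood at support points $dt_1,dt_2$ is at most $-d^2K/2+O(d)$ for all weights, with equality for equal weights. The function $K$ has a strict local minimum at $(-\frac12,1)$, which is not global when $\epsilon$ is small. So for large $d$ there is a local maximum $Q$ that is not global, with $(t_1,t_2)\to(-\frac12,1)$ as $d\to\infty$. It misses both heavy components, and $H(Q)^2\ge2-2\sqrt\epsilon-o(1)$.

## 5. Local maxima and the EM algorithm

The results of this section hold for every data set.

**LEMMA 5.1.** *Every local maximum $Q$ of the $m$-point likelihood is an $m$-stable root. The same holds with $P_0$ in place of $P_n$.*

PROOF. Varying the positive weights shows that $D$ is constant on $\operatorname{supp}Q$. The constant is zero because $\int D\,dQ=0$. Varying the locations gives $D'=0$ at interior support points, so $Q$ is a root. If an endpoint of $\Theta$ is a support point, the inward derivative of $D$ is nonpositive there, and so is $G$.

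It remains to consider a $Q$ with fewer than $m$ support points, all interior. If some $\pi_i=0$, then $\theta_i$ can be moved slightly without leaving the set of local maxima. Hence $D\le0$ near $\theta_i$, and $\min G\le0$.

Otherwise two components with positive weights $\pi_1,\pi_2$ share a location $\theta$. Moving them to $\theta+\pi_2h$ and $\theta-\pi_1h$ changes $\ell$ by

$$\tfrac12\pi_1\pi_2(\pi_1+\pi_2)D''(\theta;Q)\,h^2+O(h^3).$$

Thus $D''(\theta;Q)\le0$, that is, $G(\theta)\le0$. □

For the algorithm we use the mean value parameter $\mu$, which ranges over $I=\kappa'(\Theta)$, and we write $\sigma^2(\mu)$ for the variance. This change of parameter does not affect the sign of $G$ in (2.1). Given $Q$, put

$$R(\mu)=1+D(\mu;Q),\qquad S(\mu)=\frac{P_n(Xf_\mu/f_Q)}{R(\mu)}=\mu+\sigma^2(\mu)\frac{R'(\mu)}{R(\mu)} .$$

Let $[y]$ be the point of $I$ nearest to $y$, and fix $0<\lambda\le1$. One step of the algorithm replaces each pair $(\pi_i,\mu_i)$ by

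$$\big(\pi_iR(\mu_i),\ T(\mu_i)\big),\qquad T(\mu)=(1-\lambda)\mu+\lambda[S(\mu)]. \tag{5.1}$$

For $\lambda=1$ this is the EM algorithm for the parameter set $\Theta$, and truncation at an endpoint can then merge support points. Damping prevents this. The function $S$ is nondecreasing, being the mean of an exponential family on the data, so $T$ is strictly increasing when $\lambda<1$.

**THEOREM 5.1.** *From any finitely supported start, the iterates $Q_t$ of (5.1) converge weakly to a root $Q_*$. If every iterate has at least $k$ support points, then $Q_*$ is $k$-stable. For $\lambda<1$ this condition holds whenever the start has at least $k$ support points.*

PROOF. In this proof constants may depend on the data, on $\lambda$, and on the number $m$ of components. The function $R$ is bounded above and away from zero, uniformly in $Q$.

*Ascent.* Since $T(\mu)$ lies between $\mu$ and $S(\mu)$,

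$$J(\mu):=\int_\mu^{T(\mu)}\frac{S(\mu)-y}{\sigma^2(y)}\,dy\ \ge\ c\,|S(\mu)-\mu|\,|T(\mu)-\mu| .$$

Jensen's inequality gives

$$\log R(T(\mu))-\log R(\mu)\ge J(\mu)\ge0. \tag{5.2}$$

It also gives the usual EM inequality

$$\ell(Q_{t+1})-\ell(Q_t)\ge\int R\,(\log R+J)\,dQ_t\ge c\,\Delta(Q_t),$$

where

$$\Delta(Q)=\int\{D^2+|S-\mu|\,|T-\mu|\}\,dQ .$$

The $L^1$ Wasserstein distance between $Q_t$ and $Q_{t+1}$ is at most $C\Delta(Q_t)^{1/2}$.

*Convergence.* We use the standard Łojasiewicz argument (see Absil, Mahony and Andrews, 2005). Write $\pi_i=q_i^2$ and $\mu_i=\bar\mu+\frac12|I|\sin\phi_i$, where $\bar\mu$ is the midpoint of $I$. Then $\ell$ is analytic on the product of a sphere and a torus, and

$$|\nabla\ell|^2\le C\int\{D^2+|S-\mu|^2\operatorname{dist}(\mu,\partial I)\}\,dQ\le C\Delta(Q).$$

The last step uses $|T-\mu|\ge\lambda\min\{|S-\mu|,\operatorname{dist}(\mu,\partial I)\}$.

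Let $y_t=\lim_j\ell(Q_j)-\ell(Q_t)$. The Łojasiewicz inequality on this compact manifold provides $b\in(0,1)$ such that $|\nabla\ell|\ge cy_t^{\,b}$ at the $t$th iterate, for all large $t$. Hence

$$y_t^{1-b}-y_{t+1}^{1-b}\ge c\,\Delta(Q_t)^{1/2}.$$

So $\sum_t\Delta(Q_t)^{1/2}<\infty$, and $Q_t$ converges to some $Q_*$. By continuity $\Delta(Q_*)=0$. Thus $D=0$ and $T(\mu)=\mu$ on the support of $Q_*$. It follows that $Q_*$ is a root, and that $G\le0$ at any endpoint in its support.

*Stability.* Suppose that $Q_*$ is not $k$-stable. Then it has $j<k$ support points $a_1<\dots<a_j$, all interior, and

$$D(\mu;Q_*)=G(\mu)\prod_{i=1}^j(\mu-a_i)^2$$

with $G$ continuous and positive on $I$. Define

$$\Phi(Q)=\min_{b\in I^j}\int G(\mu)\prod_{i=1}^j(\mu-b_i)^2\,dQ(\mu).$$

Then $\Phi(Q_t)>0$ for all $t$, while $\Phi(Q_t)\to0$. We obtain a contradiction by showing that $\Phi(Q_t)$ is eventually nondecreasing.

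Use subscripts $t$ and $*$ for the functions built from $Q_t$ and $Q_*$. We have $T_t\to T_*$ uniformly on $I$, and in $C^1$ near each $a_i$. Moreover $T_*(a_i)=a_i$ and

$$T_*'(a_i)=1+\lambda\sigma^2(a_i)D''(a_i;Q_*)>1 .$$

An ordered minimizer for $\Phi(Q_{t+1})$ must tend to $(a_1,\dots,a_j)$. For large $t$ it can therefore be written as $(T_t(b_{t1}),\dots,T_t(b_{tj}))$ with $b_{ti}\to a_i$. Then

$$\Phi(Q_{t+1})=\int\Lambda_t(\mu)\,G(\mu)\prod_i(\mu-b_{ti})^2\,dQ_t(\mu),$$

where

$$\Lambda_t(\mu)=R_t(\mu)\frac{G(T_t(\mu))}{G(\mu)}\prod_i\Big(\frac{T_t(\mu)-T_t(b_{ti})}{\mu-b_{ti}}\Big)^2 .$$

The functions $\Lambda_t$ converge uniformly to a continuous function $\Lambda_*$. At $a_i$ its value is $T_*'(a_i)^2>1$. At every other point, (5.2) gives

$$\Lambda_*(\mu)=R_*(\mu)\frac{D(T_*(\mu);Q_*)}{D(\mu;Q_*)}\ge R_*(\mu)>1 .$$

So $\Lambda_t\ge1$ on $I$ for large $t$, and then $\Phi(Q_{t+1})\ge\Phi(Q_t)$. □

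## 6. Further problems

Theorem 2.1 concerns fitted distributions supported in $\Theta$. It covers a local maximum of the unconstrained likelihood only when that maximum is supported in $\Theta$. Example 4.1 shows that the dependence on $\Theta$ cannot simply be dropped, and we have not tried to find its best form.

Theorem 5.1 does not bound the number of iterations. Such a bound would have to depend on how close the starting points are to one another.

Apart from integrability, Theorems 3.1 and 4.1 use the particular family only through Lemma 3.2. It would be interesting to know which exponential families satisfy Theorem 2.1. The gamma family, whose natural parameter space is a half-line, is the first case to consider.

## APPENDIX

The proof of Theorem 2.1 needs three lemmas. For normal mixtures, comparisons of divergences like the first are due to Jia, Polyanskiy and Wu (2023). The second is a power sum estimate of the kind used by Wu and Yang (2020). The third is the usual moment matching argument.

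Write $p_0$ for the Lebesgue density or the probability function of $P_0$, and put $A=\max(1,|\alpha|,|\beta|,e^\beta)$.

**LEMMA A.** *Let $g=\log(f_Q/f_0)$. For each fixed $p\ge0$, $P_0(g^2e^{p|g|})\le C_pH(Q)^2$.*

PROOF. We have $H(Q)^2=P_0(e^{g/2}-1)^2\ge cP_0\min(g^2,1)$, which takes care of the set $\{|g|<2\}$.

The function $g$ is $L$-Lipschitz and $|g(0)|\le C$. Let $x_1$ be the least nonnegative point of the sample space at which $|g|\ge2$, if there is one. Then $|g(x_1)|\le C$. For $y\ge0$, the ratio $p_0(x+y)/p_0(x)$ is at most $C^y/y!$ in the Poisson family. In the normal family it is at most $\exp\{(A+1)y-y^2/2\}$ when $x\ge-1$. So the set $\{x\ge x_1\}$ contributes at most $C_p\,p_0(x_1)$.

Finally, $p_0(x_1)\le CP_0(|g|\ge1)\le CH(Q)^2$. In the Poisson family the first inequality is immediate. In the normal family it follows from the ratio bound, since $|g|\ge1$ on $[x_1-\min(1,1/L),x_1]$. The negative half-line is treated symmetrically. □

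**LEMMA B.** *Suppose $M_0,M_1,\dots$ satisfies a linear recurrence of order $N$ whose characteristic roots $a_i$ have modulus at most $A$. Then*

$$|M_j|\le2\cdot3^N(2A)^j\max_{i<N}|M_i| .$$

PROOF. We have $\sum M_jz^j=q(z)/\prod(1-a_iz)$, where $q$ consists of the terms of degree less than $N$ in $\prod(1-a_iz)\sum_{i<N}M_iz^i$. On the circle $|z|=1/(2A)$, the numerator has modulus at most $2(3/2)^N\max_{i<N}|M_i|$ and the denominator has modulus at least $2^{-N}$. Apply Cauchy's estimate. □

In the normal family let $q_j$ be the Hermite polynomials, orthonormal in $L^2(\nu)$, and let $|\cdot|_p$ be the norm of $L^p(\nu)$. We use

$$f_\theta=\sum_j\frac{\theta^j}{\sqrt{j!}}\,q_j,\qquad q_j'=\sqrt j\,q_{j-1},\qquad|q_j|_p\le(p-1)^{j/2}\quad(p\ge2). \tag{A.1}$$

The last relation is hypercontractivity (Janson, 1997, Chapter 5). Since $f_Q^{\pm1}\le Ce^{A|x|}$, it implies $\|q_j\|_Q\le C3^{j/2}$ for every $Q$.

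**LEMMA C.** *In both families, $\delta_k^2\le C^k/k!$.*

PROOF. By Carathéodory's theorem, some $Q'$ with at most $k$ support points agrees with $Q_0$ in the integrals of any $k-1$ given continuous functions.

In the normal family take $\theta,\dots,\theta^{k-1}$. Then

$$H(Q')\le\|f_{Q'}-f_0\|_{Q_0}\le C\sum_{j\ge k}(A\sqrt3)^j/\sqrt{j!}.$$

In the Poisson family take $f_\theta(0),\dots,f_\theta(k-2)$. Then $H(Q')^2$ is at most the sum of the probabilities of $\{x\ge k-1\}$ under the two mixtures. Both bounds give the claim. □

PROOF OF THEOREM 2.1. Let $Q$ be a $k$-stable root, and write $H=H(Q)$ and $N=2k+1$. Put $v=f_0/f_Q$ and

$$\xi=\sup\{|(P_n-P_0)(s/f_Q)|:\ s\in\mathcal E_N,\ \|s\|_Q\le1\}.$$

*Step 1: the basic inequality.* Let $Q'$ attain $\delta_k$. Theorem 4.1 and (4.1) give

$$c_0\|f_{Q'}-f_Q\|_Q\le\|f_{Q'}-f_0\|_Q+\xi .$$

With $u=f_{Q'}/f_0$, the Cauchy–Schwarz inequality and Lemma A give

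$$\|f_{Q'}-f_0\|_Q^2=P_0(u-1)^2+P_0[(u-1)^2(v-1)]\le C\delta_k^2+C\delta_kH .$$

Since $H\le\|f_0-f_Q\|_Q$, we obtain $H\le C(\delta_k+\sqrt{\delta_kH}+\xi)$, and hence

$$H\le C(\delta_k+\xi). \tag{A.2}$$

This proves (c), where $\xi=0$.

For (a) and (b) we may assume $k\le k_0=\max(1,\lfloor c_1\log n\rfloor)$, for any fixed $c_1\in(0,1]$. Indeed, if $k>k_0$ then $H_k\le H_{k_0}$, and $\delta_{k_0}^2\le C/n$ by Lemma C.

*Step 2: the test functions in the normal family.* Let $s=\sum b_jq_j$ belong to $\mathcal E_N$, with $\|s\|_Q\le1$. By (A.1), Lemma B applies to $M_j=b_j\sqrt{j!}$. For $j\ge2N$ we have $N!/j!\le1/\lceil j/2\rceil!$, so

$$|b_j|\le C^j(\lceil j/2\rceil!)^{-1/2}|s|_2 .$$

For $j<2N$ we use $|b_j|\le|s|_2$. Then (A.1) gives $|s|_{20}+|s'|_{20}\le C^N|s|_2$. Also

$$|s|_2^2\le\|s\|_Q\Big(\int s^2f_Q\,d\nu\Big)^{1/2}\le C|s|_4\le C^N|s|_2 .$$

We conclude that

$$|s|_{20}+|s'|_{20}\le C^N,\qquad|b_j|\le d_j:=C^j(\lceil j/2\rceil!)^{-1/2}\quad(j\ge2N). \tag{A.3}$$

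Next let $w=1/f_Q-1/f_0$. The functions $w,w',w''$ are bounded in modulus by $Ce^{A|x|}$. By Lemma A,

$$\int|w|\,d\nu=P_0(|v-1|f_0^{-2})\le CH .$$

By the Cauchy–Schwarz inequality, $\int|w|e^{b|x|}d\nu\le C_bH^{1/2}$ for every fixed $b$. This bounds both $\int w^{20}d\nu$ and $\int w'^2d\nu=\int w(xw'-w'')\,d\nu$ by $CH^{1/2}$. A further use of the Cauchy–Schwarz inequality gives $\int w'^{20}d\nu\le CH^{1/4}$. Since $H^2\le2$,

$$|w|_{20}+|w'|_{20}\le CH^\gamma,\qquad\gamma=1/80. \tag{A.4}$$

*Step 3: the sampling error in the normal family.* Let $\varphi_1,\dots,\varphi_{2N}$ be an orthonormal basis in $L^2(P_0)$ of the span of the functions $q_j/f_0$, $j<2N$. Put

$$Y_1=\Big(\sum_i[(P_n-P_0)\varphi_i]^2\Big)^{1/2}+\sum_{j\ge2N}d_j\,|(P_n-P_0)(q_j/f_0)| .$$

Since $\sum_jd_j\|q_j\|_{Q_0}\le C$, we have $EY_1^2\le CN/n$. For the same reason, if $\|s\|_{Q_0}\le2$ then $\|\sum_{j<2N}b_jq_j\|_{Q_0}\le C$, and so

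$$|(P_n-P_0)(s/f_0)|\le CY_1. \tag{A.5}$$

Let $F_n$ and $F_0$ be the empirical and true distribution functions, and define $Y\ge0$ by

$$Y^4=\int(F_n-F_0)^4e^{x^2/4}dx .$$

Since $E(F_n-F_0)^4\le2n^{-2}F_0(1-F_0)$, we have $EY^4\le C/n^2$. For smooth $\varphi$ of at most exponential growth, integration by parts and two applications of Hölder's inequality give

$$|(P_n-P_0)\varphi|\le Y\Big(\int|\varphi'|^{4/3}e^{-x^2/12}dx\Big)^{3/4}\le CY|\varphi'|_{10}. \tag{A.6}$$

We claim that

$$\xi\le CY_1+C^NYH^\gamma. \tag{A.7}$$

If $\|s\|_{Q_0}\le2$, write $s/f_Q=s/f_0+sw$. Bound the first term by (A.5), and the second by (A.6), (A.3) and (A.4). If instead $\|s\|_{Q_0}>2$, then

$$3\le\|s\|_{Q_0}^2-\|s\|_Q^2\le|s|_4^2\,|w|_2\le C^NH^\gamma .$$

In that case the bound $|(P_n-P_0)(s/f_Q)|\le C^NY$, which follows from (A.6) and (A.3), suffices after $C$ is enlarged. This proves (A.7).

By (A.2) and (A.7),

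$$H\le C(\delta_k+Y_1)+(C^NY)^{1/(1-\gamma)} .$$

The right side does not depend on $Q$. Therefore

$$EH_k^2\le C\delta_k^2+CN/n+C^Nn^{-1-\gamma}.$$

Choose $c_1$ so small that the last term is at most $C/n$ for all $k\le k_0$. This proves (a).

*Step 4: the Poisson family.* Since $H^2\le2$, we may assume that $n$ exceeds a threshold depending on $\epsilon$ and $\Theta$. Let $\hat p$ be the empirical probability function, and put

$$Z_x=\sqrt n\,\frac{\hat p(x)-p_0(x)}{\sqrt{p_0(x)}},\qquad W=1+\sum_{x<2N}Z_x^2+\sum_{x\ge0}2^{-x}Z_x^2 .$$

Then $EZ_x^2\le1$ and $EW\le3N$.

For $s\in\mathcal E_N$ with $\|s\|_Q\le1$, let $b_x=s(x)/\sqrt{x!f_Q(x)}$. Then $\sum b_x^2\le1$ and

$$(P_n-P_0)(s/f_Q)=n^{-1/2}\sum_xZ_xb_x\sqrt{v(x)} .$$

Lemma B applies to $M_x=s(x)$. For $x\ge2N$ it gives $|b_x|\sqrt{v(x)}\le C^x\sqrt{N!/x!}\le C2^{-x}$. Hence

$$n\xi^2\le CW+2\sum_{x<2N}Z_x^2v(x). \tag{A.8}$$

Let $x_*$ be the largest $x$ such that $np_0(y)\ge\log^2n$ for all $y\le x$. Since $p_0(y)\ge c^{y+1}/y!$, we have $x_*\ge(\log n)^{2/3}$ for large $n$. Since $p_0(x+1)\le Cp_0(x)/(x+1)$ and $np_0(x_*+1)<\log^2n$, it follows that

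$$\sum_{x\ge x_*+5}e^{L(x-x_*)}\,np_0(x)\le C(\log n)^{-2/3}. \tag{A.9}$$

So for large $n$, with probability at least $1-\epsilon$, we have $W\le6N/\epsilon$ and no observation exceeds $x_*+4$. This event does not depend on $Q$, and we work on it from now on.

For $x\ge x_*+5$ we then have $Z_x^2=np_0(x)$. For $x>x_*$ we have $v(x)\le e^{L(x-x_*)}v(x_*)$. Together with (A.9), these facts bound the sum in (A.8) by $CW\max_{x\le x_*}v(x)$.

By Lemma A, $p_0(x)(v(x)-1)^2\le CH^2$. Hence $v(x)\le2+CnH^2/\log^2n$ for $x\le x_*$. Substituting in (A.8) and (A.2) gives

$$H^2\le C\delta_k^2+\frac{CN}{\epsilon n}+\frac{CN}{\epsilon\log^2n}\,H^2 .$$

Since $N\le3+2\log n$, the last coefficient is less than $1/2$ for large $n$. This proves (b). □

## REFERENCES

ABSIL, P.-A., MAHONY, R. and ANDREWS, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* **16** 531–547.

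BRASCAMP, H. J. and LIEB, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* **22** 366–389.

DEMPSTER, A. P., LAIRD, N. M. and RUBIN, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. Roy. Statist. Soc. Ser. B* **39** 1–38.

GHOSAL, S. and VAN DER VAART, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* **29** 1233–1263.

*Global convergence of EM for univariate Gaussian mixtures with free weights* (2026). Preprint, arXiv:2612.34252.

JANSON, S. (1997). *Gaussian Hilbert Spaces.* Cambridge University Press.

JIA, Z., POLYANSKIY, Y. and WU, Y. (2023). Entropic characterization of optimal rates for learning Gaussian mixtures. *Proc. 36th Conference on Learning Theory.*

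JIN, C., ZHANG, Y., BALAKRISHNAN, S., WAINWRIGHT, M. J. and JORDAN, M. I. (2016). Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. *Adv. Neural Inf. Process. Syst.* **29**.

KARLIN, S. (1968). *Total Positivity.* Stanford University Press.

LAIRD, N. (1978). Nonparametric maximum likelihood estimation of a mixing distribution. *J. Amer. Statist. Assoc.* **73** 805–811.

LINDSAY, B. G. (1983a). The geometry of mixture likelihoods: a general theory. *Ann. Statist.* **11** 86–94.

LINDSAY, B. G. (1983b). The geometry of mixture likelihoods, part II: the exponential family. *Ann. Statist.* **11** 783–792.

LINDSAY, B. G. and ROEDER, K. (1997). Moment-based oscillation properties of mixture models. *Ann. Statist.* **25** 378–386.

POLYANSKIY, Y. and WU, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

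RANSFORD, T. (1995). *Potential Theory in the Complex Plane.* Cambridge University Press.

WU, Y. and YANG, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48** 1981–2007.

WU, Y. and ZHOU, H. H. (2021). Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. *Math. Stat. Learn.* **4** 143–220.

ZHANG, C.-H. (2009). Generalized maximum likelihood estimation of normal mixture densities. *Statist. Sinica* **19** 1297–1318.

ZHANG, Y. and VOLGUSHEV, S. (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.

ZHOU, M., XU, W., FAZEL, M. and DU, S. S. (2025). Global convergence of gradient EM for over-parameterized Gaussian mixtures. arXiv:2506.06584.
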